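# Neural Lyapunov Functions for Large Networks: Volume Estimates, Polynomial-Time Verification, and Separation from Sums of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a neural Lyapunov function can certify almost all of the domain of attraction of a high-dimensional system at polynomial cost. We consider $N$ nonlinear subsystems with normally repelling basin boundaries, coupled along a graph of bounded degree with a strength below a threshold independent of $N$. Weakly coupled reversed Van der Pol oscillators are an example. We first show that, conditioned on the domain of attraction, transients last $O(\log(N/\varepsilon))$ with probability $1-\varepsilon$. For every $\eta>0$, we then construct a tanh network with $O(N(N/\varepsilon)^\eta)$ weights that approximately solves Zubov's equation and certifies a fraction $1-\varepsilon$ of the volume of the domain. Training and formal verification take time polynomial in $N/\varepsilon$. For each of these systems, a polynomial or rational Lyapunov function of degree $d$ certifies at most a fraction $6\exp(-cN^{1-\zeta}/d^2)$, where $\zeta\to0$ with the coupling strength. This separates neural from sum-of-squares Lyapunov functions without any complexity-theoretic hypothesis.

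## 1 Introduction

The domain of attraction of an equilibrium describes the disturbances from which a system recovers. Zubov's equation [4] characterizes this set exactly. Liu, Meng, Fitzsimmons, and Zhou [1] solved the equation with physics-informed neural networks and verified the results with satisfiability modulo theories (SMT) solvers. In their experiments, the verified regions were larger than those of sum-of-squares (SOS) Lyapunov functions. Their largest example was a network of ten oscillators, and they identified verification as the main obstacle to going further.

This leaves two questions. Can almost all of the domain be certified without the curse of dimensionality? Is the advantage over SOS intrinsic, or does it come from the SOS algorithm used in the comparison? In high dimension, both must be posed in terms of *relative* volume. The domain may occupy an exponentially small part of the verification box, and an estimate that loses one percent per subsystem retains almost none of it.

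Several results address parts of these questions. Separable Lyapunov functions admit small neural approximations [5, 6], but their sublevel sets need not approach the domain of attraction. Kang, Sun, and Xu [7] approximate Zubov's solution for a power system with an error bound polynomial in the number of generators, without a verified decrease condition or a relative volume estimate. Compositional and distributed methods [2, 9, 10] scale better than monolithic ones, but do not guarantee a fraction of the domain close to one. Polynomial [8] and neural [3] sublevel sets can exhaust the domain of a fixed system. These convergence theorems do not control the dependence on dimension, and [3] lists architectures for scalable verification as future work. Finally, [11] proves degree lower bounds that grow exponentially in the ratio of the Lipschitz constant to the decay rate. In our setting this ratio stays bounded as the dimension grows.

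We answer both questions for weakly coupled networks. Theorem 1 bounds transient times under the uniform measure on the domain. Theorem 2 gives a neural certificate of almost linear size that can be trained and verified in polynomial time. Theorem 3 shows that a polynomial certificate covering a fixed fraction of the domain needs degree almost $\sqrt N$. To our knowledge, these are the first guarantees of this kind in growing dimension.

The proofs draw on earlier ideas. Representing a flow by an unrolled integrator is used in [7, 12]. Escape rates in fixed dimension go back to [13], estimates uniform in system size are known for invariant measures of coupled map lattices [14], and our decomposition into leaves adapts standard pairs [15]. The new difficulty is conditioning on an exponentially unlikely event that depends on the entire future. Our lower bound restricts polynomials to random tori, extending an idea that Kane [16] used with circles in Gaussian space.

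**Notation:** For $x=(x_1,\dots,x_N)\in(\mathbb R^n)^N$, $|x|$ is the Euclidean norm and $\|x\|=\max_i|x_i|$. Derivatives and $C^k$ norms use the operator norms induced by $\|\cdot\|$. The graph ball of radius $\rho$ around $i$ is $\mathcal B(i,\rho)$. Constants $C,c>0$ may change from line to line. They depend only on the subsystem family, the degree bound, and the derivative bounds below. They do not depend on $N$, $\varepsilon$, the graph, or the coupling strength. Subscripts, as in $C_p$, indicate further dependence.

## 2 Problem Formulation

Consider the network
$$
\dot x_i=f_i(x_i)+g_i(x),\qquad x_i\in\mathbb R^n,\quad i=1,\dots,N, \tag{1}
$$
with $N\ge2$, smooth right-hand side $f$, and $f_i(0)=g_i(0)=0$. Each $f_i=f_{\mu_i}$ is taken from a fixed family that depends continuously, in the $C^\infty$ topology, on a parameter $\mu$ in a compact set.

**Assumption 1.** There are compact sets $X_\mu\subset\mathbb R^n$ with smooth boundary, locally constant in $\mu$, and functions $r_\mu\in C^3(\mathbb R^n)$, continuous in $\mu$ in the $C^3$ topology. Put $\Sigma_\mu=\{y\in X_\mu:r_\mu(y)=0\}$. For constants $\lambda>\gamma\ge0$, the system $\dot y=f_\mu(y)$ satisfies the following, uniformly in $\mu$.

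1. The origin is an exponentially stable interior point of $X_\mu$ with $r_\mu(0)<0$. It attracts every $y\in X_\mu$ with $r_\mu(y)<0$.
2. Near $\Sigma_\mu$, we have $Dr_\mu\ne0$ and $\dot r_\mu=\ell_\mu r_\mu$, where $\ell_\mu(y)\ge\lambda$ is continuous in $(\mu,y)$. The linearized flow stretches vectors tangent to $\Sigma_\mu$ by at most $Ce^{\gamma t}$ for $t\ge0$.
3. The field points strictly into $X_\mu$ at each boundary point where $r_\mu\le0$.

We write $X_i,r_i,\Sigma_i$ for the objects with parameter $\mu_i$, and $X=\prod_iX_i$. In the *bounded case*, $r_i>0$ on $\partial X_i$, so item 3 is vacuous. Fix an integer $R$ with $X_\mu\subset[-R+2,R-2]^n$ for all $\mu$, and put $Y=[-R,R]^{nN}$.

**Assumption 2.** There is a graph on $\{1,\dots,N\}$ of degree at most $\Delta$ such that $g_i$ depends only on the $x_j$ with $j\in\mathcal B(i,1)$. On $2Y$, we have $\|g\|,\|Dg\|,\|D^2g\|\le\kappa$, and the derivatives of each higher order are bounded independently of $N$.

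**Example 1.** For the reversed Van der Pol equation with $\mu\in[0.5,2.5]$, the basin boundary is a hyperbolic limit cycle with Floquet exponent $\lambda_*>0$. The signed distance $r^0$ to the cycle satisfies $\dot r^0=\ell^0r^0$, and $\ell^0$ has mean $\lambda_*$ on the cycle. Solve $\dot u=\lambda_*-\ell^0$ on the cycle, extend $u$ smoothly, and take $r=e^ur^0$ nearby. Assumption 1 then holds in the bounded case, with $\gamma=0$ and $X_\mu$ a large disk. Thus the networked model of [1] is covered when its coupling coefficients are small.

Boundaries formed by stable manifolds are also allowed. For the Duffing oscillator $\ddot y+\dot y-y+y^3=0$, centered at either sink, take a large trapping region for $X_\mu$. On the stable manifold of the saddle, use $u=\int_0^\infty(\ell^0-\lambda_*)\,dt$, where $\lambda_*$ is the unstable eigenvalue.

We study the domain of attraction within $X$:
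$$
\mathcal D=\{x\in X:\text{the solution of (1) from $x$ stays in $X$ and tends to }0\}.
$$
It contains every region of attraction that can be certified on $X$. In the bounded case it is the entire domain of attraction, provided that $\|g\|\le\kappa$ holds globally (see Appendix A). Our aim is to certify a forward invariant subset of $\mathcal D$ with volume at least $(1-\varepsilon)\operatorname{vol}\mathcal D$.

## 3 Characterization of the Domain of Attraction

### 3.1 Transient times

Choose smooth cutoffs $\chi_i:\mathbb R^n\to[0,1]$, equal to one on $X_i$ and supported in a small neighborhood of $X_i$ inside $[-R+1,R-1]^n$. Let $\phi_t$ be the flow of the field $\tilde f_i(x)=\chi_i(x_i)(f_i(x_i)+g_i(x))$. This field agrees with $f$ on $X$, and its flow preserves $Y$. Let $v_i(y)=y^TP_iy$, where $P_iDf_i(0)+Df_i(0)^TP_i=-I$, and put $V_0(x)=\sum_iv_i(x_i)$.

For a small $a>0$, define
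$$
\mathcal K_T=\{x\in X:\ r_i(\phi_T(x)_i)<-a\ \ \forall i\},\qquad
\mathcal O_T=\{x\in X:\ r_i(\phi_T(x)_i)\le a\ \ \forall i\}.
$$

**Proposition 1.** *There is $c_0>0$ such that the following hold for every sufficiently small $a$, provided that $\kappa$ is small enough in terms of $a$.*

1. *Along $\phi_t(x)$ with $x\in X$, each of the inequalities $r_i<-a$, $r_i\ge a/2$, and $r_i>a$ persists once it holds. Subsystem $i$ stays in $X_i$ as long as $r_i\le a$.*
2. *On $\{V_0\le c_0\}\subset\mathcal K_0$, we have $\dot V_0\le-|x|^2/4$.*
3. *For $x\in\mathcal K_0$, we have $|\phi_t(x)|\le Ce^{-ct}|x|$, with $C$ depending on $a$.*

*In particular, $\mathcal K_T\subset\mathcal D\subset\mathcal O_T$, and $r_i<a/2$ along all solutions in $\mathcal D$.*

Appendix A contains the proof. The next result says that the inner and outer sets almost coincide after a logarithmic time.

**Theorem 1.** *Under Assumptions 1 and 2, there are $a,s,\kappa_0>0$, independent of $N$, such that for $\kappa\le\kappa_0$ and every integer $k\ge0$,*
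$$
\operatorname{vol}\mathcal K_{ks}\ge(1-2N2^{-k})\operatorname{vol}\mathcal O_{ks}. \tag{2}
$$

We prove this in Appendix B. From now on, $a,s,\kappa_0$ are fixed, $\kappa\le\kappa_0$, and $0<\varepsilon\le1/2$.

**Remark 1.** Over times of order $\log N$, comparison with the uncoupled system by Gronwall's inequality would require $\kappa\le N^{-C}$. For fixed $\kappa$, the fate of a subsystem near its boundary can depend sensitively on its neighbors. The proof controls this dependence without requiring smoothness of $\partial\mathcal D$ or decay of correlations between oscillator phases.

### 3.2 Zubov equation

We use a saturating cost:
$$
\omega(x)=\tanh(|x|^2),\qquad V(x)=\int_0^\infty\omega(\phi_t(x))\,dt,\qquad W=\tanh V,
$$
with $\tanh\infty=1$. Along solutions in $X$, the function $W$ satisfies Zubov's equation in one of the forms studied in [1]:
$$
\dot W=-\omega(1-W^2). \tag{3}
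$$

**Proposition 2.**

1. *$\mathcal D=\{x\in X:W(x)<1\}$.*
2. *There are $c_1\in(0,1/4)$ and $\omega_1\in(0,1)$, independent of $N$, such that on $X$, $W\le2c_1$ implies $V_0\le c_0$, and $W\ge c_1/2$ implies $\omega\ge\omega_1$.*
3. *$\operatorname{vol}\{x\in X:W(x)\le1-(\varepsilon/N)^C\}\ge(1-\varepsilon)\operatorname{vol}\mathcal D$.*

**Proof.** If $V(x)<\infty$, the trajectory enters $\{V_0\le c_0\}$ and converges to zero. By Proposition 1(1), it never leaves $X$. Conversely, solutions in $\mathcal D$ converge exponentially. This proves item 1.

Since the graph has bounded degree, $\tilde f$ has a Euclidean Lipschitz constant on $Y$ independent of $N$. Hence $V(x)\ge c\min\{1,|x|^2\}$. Also $V(x)\le C|x|^2$ on $\{V_0\le c_0\}$. These bounds give item 2.

For item 3, take $T=s\lceil\log_2(2N/\varepsilon)\rceil$. On $\mathcal K_T$,
$$
V\le T+\int_0^\infty\min\{1,CNe^{-ct}\}\,dt\le C\log(N/\varepsilon).
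$$
Now use $1-W\ge e^{-2V}$ and (2). ∎

**Remark 2.** Saturation is needed for item 3. The set $\mathcal D$ contains a product of balls of fixed radius, so $|x|^2\ge cN$ on all but an exponentially small fraction of it. With the cost $|x|^2$, we would have $1-W\le2e^{-cN}$ at all these points.

## 4 Physics-Informed Neural Lyapunov Function

Fix an order $p\ge1$ and a step $h\in(0,1/p]$. Let $\mathcal L$ denote differentiation along $\tilde f$, and set
$$
\mathcal T_h(x)=\sum_{l=0}^p\frac{h^l}{l!}\mathcal L^lx .
$$
The $i$th component of $\mathcal T_h$ depends only on the subsystems in $\mathcal B(i,p)$, hence on at most $n(\Delta+1)^p$ variables.

Let $F_i$ be a tanh network with one hidden layer in these variables, and put $F=(F_1,\dots,F_N)$. Let $q:\mathbb R^n\to\mathbb R$ be another such network. Define
$$
x^0=x,\qquad x^{k+1}=F(x^k),\qquad
W_\theta(x)=\tanh\Big(\sum_{k=0}^mw_k\tanh\Big(\sum_{i=1}^Nq(x^k_i)\Big)\Big). \tag{4}
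$$
Here $m$ is a multiple of $p$, and the $w_k$ are the composite closed Newton–Cotes weights on $[0,T]$, $T=mh$, with $p+1$ nodes per panel. Thus $W_\theta$ is a feedforward network of tanh and linear units, with skip connections to its output.

As in discrete-time physics-informed learning [17], the training conditions come from the vector field and require no trajectory data:
$$
\|F_i-(\mathcal T_h)_i\|_{C^1(Y)}\le h^{p+1}\quad(1\le i\le N),\qquad
\|q-|\cdot|^2\|_{C^1([-R,R]^n)}\le h^{p+1}. \tag{5}
$$
Each condition involves a number of variables independent of $N$. Together they control the residual of (3) in all $nN$ variables.

**Proposition 3.** *There are $C,c$, independent of $p$, and $C_p$ with the following property. Suppose that (5) holds, $T\ge1$, and $E:=C_pN^2e^{CT}h^p\le1$. Then, on $X$,*
$$
|W_\theta-W|+|DW_\theta\cdot f+\omega(1-W_\theta^2)|\le E+Ce^{-cT}.
$$

For statements about running time, we assume that $f_i$, $g_i$, and their derivatives of each fixed order can be evaluated to accuracy $\tau$ in time polynomial in $1/\tau$, uniformly in $i$ and $N$. The cutoffs can be chosen with the same property.

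**Proposition 4.** *Fix $p$ and $\eta'>0$. There are networks $F_i,q$ of width at most $C_{p,\eta'}h^{-(p+1)\eta'}$ that satisfy (5) with half the stated tolerance. Each can be found by a linear program in time polynomial in $1/h$.*

*For any candidate whose width and weights are polynomial in $1/h$, each inequality in (5) has a polynomial-time test. The test accepts only if the inequality holds, and accepts whenever it holds with half the tolerance.*

Both propositions are proved in Appendix C.

## 5 Formal Verification

Proposition 1(2) supplies the local region of attraction $\{V_0\le c_0\}$. Following [1, Section 5], we enlarge it using a function $U$ that satisfies, for $x\in X$,
$$
c_1\le U(x)\le c_2\ \Longrightarrow\ \dot U(x)\le-\delta,\qquad
U(x)\le c_1\ \Longrightarrow\ V_0(x)\le c_0. \tag{6}
$$
The next result shows that polynomial accuracy suffices, whatever the architecture.

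**Proposition 5.** *There is a constant $C_0$ with the following property. Put $\delta=(\varepsilon/N)^{C_0}$ and $c_2=1-2\delta/\omega_1$. Suppose that $U\in C^1(X)$ satisfies*
$$
|U-W|\le\delta,\qquad|DU\cdot f+\omega(1-U^2)|\le\delta\quad\text{on }X. \tag{7}
$$
*Then (6) holds, and $\mathcal W=\{x\in X:U(x)\le c_2\}$ is a forward invariant subset of $\mathcal D$ with $\operatorname{vol}\mathcal W\ge(1-\varepsilon)\operatorname{vol}\mathcal D$. In the bounded case, $\mathcal W$ does not meet $\partial X$.*

**Proof.** Take $C_0$ large enough that $\delta\le c_1\omega_1/2$, which gives $c_2>c_1$. If $U\le c_1$, then $W\le2c_1$, so $V_0\le c_0$. If $c_1\le U\le c_2$, then $\omega\ge\omega_1$ and
$$
\dot U\le-\omega_1(1-c_2)+\delta=-\delta .
$$
On $\mathcal W$ we have $W\le1-\delta$, so $\mathcal W\subset\mathcal D$. Solutions from $\mathcal W$ therefore remain in $X$, and by (6) they remain in $\mathcal W$. In the bounded case, $\mathcal D$ misses $\partial X$ because $r_i<a/2$ on $\mathcal D$.

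Finally, $\mathcal W$ contains $\{x\in X:W\le1-3\delta/\omega_1\}$. Proposition 2(3) gives the volume bound when $C_0$ is large enough. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\kappa\le\kappa_0$, and fix $\eta>0$. For every $N$ and $\varepsilon$, there is a network $W_\theta$ of the form (4), with at most*
$$
C_\eta\,N\,(N/\varepsilon)^\eta
$$
*nonzero weights, that satisfies (6) and (7). Its sublevel set $\mathcal W$ is a region of attraction, and*
$$
\operatorname{vol}\mathcal W\ge(1-\varepsilon)\operatorname{vol}\mathcal D .
$$
*These conclusions follow from the $N+1$ inequalities (5), each in a number of variables independent of $N$ and $\varepsilon$. The weights can be computed, and these inequalities verified, deterministically in time polynomial in $N/\varepsilon$.*

**Proof.** Take $\delta$ from Proposition 5. In Proposition 3, choose $T$ of order $\log(N/\varepsilon)$ so that $Ce^{-cT}\le\delta/2$. Then $E\le\delta/2$ for $h=c_p(\varepsilon/N)^{C'/p}$, where $C'$ does not depend on $p$. Rounding $T$ up to a multiple of $ph$ only changes constants. Hence (5) implies (7), and Proposition 5 applies.

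By Proposition 4, the number of weights is at most
$$
C_{p,\eta'}\,N\,\frac Th\,h^{-(p+1)\eta'}
\le C_{p,\eta'}\,N\log(N/\varepsilon)\,(N/\varepsilon)^{C'/p+2C'\eta'}.
$$
Choose $p$ large and $\eta'$ small. The running time also follows from Proposition 4. ∎

**Remark 3.** The implication from (5) to (6) holds however the weights were obtained. The local networks may therefore be trained by gradient descent and checked by an SMT solver. Constants that depend on the subsystem family are treated as fixed parameters of the algorithm.

## 6 Comparison with Polynomial Lyapunov Functions

The following bound applies to every network covered by Theorem 2. It uses only containment in $\mathcal D$, so it is independent of the shape function, the multipliers, and the optimization method.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $0<\kappa\le\kappa_0<1$, and put $\zeta=C/\log(1/\kappa)$ for a suitable constant $C$. Let $P$ be a polynomial of degree at most $d$, where $d\ge1$. If $\mathcal S\subset\mathcal D$ is a union of connected components of $\{x\in\mathbb R^{nN}:P(x)\ne0\}$, then*
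$$
\operatorname{vol}\mathcal S\le6\exp\Big(-\frac{N^{1-\zeta}}{14400\,d^2}\Big)\operatorname{vol}\mathcal D. \tag{8}
$$

The proof is in Appendix D. By decreasing $\kappa_0$, we may assume $\zeta\le1/2$.

To apply the theorem, let $U=P_1/P_2$ be a polynomial or rational Lyapunov function [18], with $P_2>0$ on $X$ and both degrees at most $d$. Suppose that a component of $\{x\in X:U\le c\}$ lies in $\mathcal D$ and misses $\partial X$. Up to a null set, it is a union of components of $\{P_1-cP_2\ne0\}$, so (8) applies.

Certifying even one percent of $\mathcal D$ therefore requires $d\ge cN^{(1-\zeta)/2}$. A dense SOS program of that degree has Gram matrices of order at least $\exp(cN^{(1-\zeta)/2})$ for large $N$. In the bounded case, Theorem 2 produces a certificate of the same form, a single sublevel set missing $\partial X$, in polynomial time.

**Example 2 (The exponent $1/2$ is optimal).** Consider $\dot x_i=-x_i+x_i^3$, for which $\mathcal D=(-1,1)^N$. Divide the Legendre polynomial of degree $k+1$ on $[0,1]$ by the linear factor of its largest zero $z_*$, and normalize the quotient $Q$ in $L^2(0,1)$. Gaussian quadrature gives $\int_0^1(1-z)Q^2\,dz=1-z_*=O(k^{-2})$. The polynomial
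$$
P(x)=\sum_i\int_0^{x_i^2}\big(Q(z)^2+k^{-2}\big)\,dz
$$
is a strict Lyapunov function on $\mathcal D$, and $\{P\le1\}\subset\mathcal D$. Its mean over $\mathcal D$ is $O(N/k^2)$. By Markov's inequality, degree $O(\sqrt{N/\varepsilon})$ certifies a fraction $1-\varepsilon$.

**Example 3 (Product estimates).** The vector Lyapunov functions of [2] certify product sets. These can lose an exponential factor even with optimal factors. Take $N/2$ copies of
$$
\dot y=-y+y^3+bz,\qquad\dot z=-z+z^3
$$
on $[-2,2]^2$, with $b>0$ small. The points $(0,\pm\frac12)$ and $(1,-\frac12)$ are interior to the domain of this pair. For the last point, note that $\dot y<0$ when $0\le y\le1$ and $z<0$. The solution from $(1,\frac12)$ leaves the square, as do nearby solutions.

A product subset of the domain must therefore omit a fixed neighborhood of $(0,\frac12)$ or of $(1,-\frac12)$. Consequently, every product subset of $\mathcal D$ has relative volume at most $\vartheta^{N/2}$ for some $\vartheta=\vartheta(b)<1$.

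## 7 Conclusions

For weakly coupled networks with normally repelling basin boundaries, a neural solution of Zubov's equation certifies almost all of the domain of attraction at polynomial cost, including verification. A single polynomial or rational Lyapunov function needs degree almost $\sqrt N$ to cover a fixed fraction of the same domain.

The results are asymptotic. We have not computed $\kappa_0$, and we do not claim that it includes the numerical coupling values in [1]. The lower bound concerns degree, so it does not exclude compact representations of high-degree polynomials or intersections of many sublevel sets. It remains open whether bounded depth suffices, and whether Theorem 1 extends to subsystems with fractal basin boundaries.

## Appendix A. Proof of Proposition 1

Choose the supports of the cutoffs, and then $a$, so that $\dot r_i=\ell_ir_i$ holds for the isolated subsystem on $\operatorname{supp}\chi_i\cap\{|r_i|\le2a\}$. On the part of this set where $|r_i|\ge a/4$,
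$$
r_i\,Dr_i\cdot(f_i+g_i)\ge\lambda a^2/16-C\kappa>0. \tag{A.1}
$$
This gives the persistence statements. For small $a$ and $\kappa$, the coupled field points inward on $\partial X_i\cap\{r_i\le2a\}$. A subsystem can thus leave $X_i$ only after $r_i>a$, which proves item 1.

In the bounded case with $\|g\|\le\kappa$ globally, (A.1) also prevents a subsystem of (1) from entering $\{y\in X_i:r_i<a/2\}$ from outside. Every solution tending to zero then lies in $\mathcal D$, as claimed in Section 2.

Choose $c_0$, independently of $a$, so that $\{v_i\le c_0\}\subset\operatorname{int}X_i\cap\{r_i<0\}$ and $Dv_i\cdot f_i\le-|x_i|^2/2$ on this set. We have $|g_i(x)|\le\kappa\max_{j\in\mathcal B(i,1)}|x_j|$. For small $\kappa$, the set $\mathcal E=\prod_i\{v_i\le c_0\}$ is therefore forward invariant, and $\dot V_0\le-|x|^2/4$ on it. This proves item 2.

The isolated flow takes $\{y\in X_i:r_i\le-a\}$ into $\{v_i\le c_0/2\}$ within a uniform time $t_a$. By Gronwall's inequality in $\|\cdot\|$, we have $\phi_{t_a}(\mathcal K_0)\subset\mathcal E$ for small $\kappa$. The uniform Euclidean Lipschitz bound for $\tilde f$ on $[0,t_a]$, followed by the decay of $V_0$, gives item 3. ∎

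## Appendix B. Proof of Theorem 1

We choose constants in the order $s,B,K_1,C_1,K_2,\tau,a,A,\kappa_0$. None depends on $N$. For $x\in\mathcal O_0$, let $S(x)=\{i:|r_i(x_i)|\le a\}$ be the set of *undecided* subsystems.

**Step 1: One-step estimates.** With $C$ from Assumption 1, choose $s$ so that
$$
\Lambda:=e^{\lambda s}\ge\max\{100,\ 16Ce^{\gamma s}\}.
$$
Let $G=\phi_s$, and let $G^0=(G_i^0)_i$ be the same map for $g=0$. The first two variational equations give $\|G-G^0\|_{C^2(Y)}\le C_s\kappa$.

There is $B$, independent of small $a$, such that for $y\in X_i$ with $|r_i(y)|\le a$,
$$
r_i(G_i^0(y))=\Lambda_i(y)r_i(y),\qquad\Lambda\le\Lambda_i(y)\le B, \tag{B.1}
$$
$$
D(r_i\circ G_i^0)(y)=\Lambda_i(y)Dr_i(y)+o(1)\quad(a\to0), \tag{B.2}
$$
$$
|DG_i^0(y)v|\le\tfrac\Lambda8|v|+B|Dr_i(y)v|. \tag{B.3}
$$
Here $\Lambda_i=\exp\int_0^s\ell_i\,dt$. On $\Sigma_i$, (B.2) holds without error, and (B.3) holds with $\Lambda/16$ by splitting $v$ into tangent and normal parts. Continuity gives the stated bounds.

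For $y\in X_i$ with $r_i(y)\le-a$, define
$$
|v|_y=\sup_{k\ge0}|D(G_i^0)^k(y)v| .
$$
These derivatives tend to zero uniformly, so the supremum can be restricted to a bounded range of $k$. The norm is therefore uniformly continuous in $y$, and for some $A=A(a)\ge1$,
$$
|v|\le|v|_y\le A|v|,\qquad|DG_i^0(y)v|_{G_i^0(y)}\le|v|_y .
$$
For $x\in\mathcal O_0$ and $l\in\{1,3\}$, put
$$
\|v\|_{x,l}=\max\Big\{\max_{i\in S(x)}|v_i|,\ A^{-l}\max_{j\notin S(x)}|v_j|_{x_j}\Big\}.
$$
Then $\|v\|_{x,3}\le\|v\|_{x,1}\le\|v\|\le A^l\|v\|_{x,l}$. Enlarge $B$ so that it exceeds $\|D^2G^0\|+1$. If $x,G(x)\in\mathcal O_0$ and $\kappa$ is small in terms of $a$, then
$$
\|DG(x)v\|_{G(x),l}\le\tfrac\Lambda4\|v\|_{x,l}+B\max_{i\in S(x)}|Dr_i(x_i)v_i|, \tag{B.4}
$$
$$
\|D^2G(x)(v,v')\|_{G(x),3}\le B\|v\|_{x,1}\|v'\|_{x,1}. \tag{B.5}
$$
For components in $S(x)$, (B.4) follows from (B.3). A component outside $S(x)$ remains outside, and moving the base point from $G_j^0(x_j)$ to $G_j(x)$ changes its norm by a factor at most two. In (B.5), the weight $A^{-3}$ absorbs one factor $A$ from the output norm and one from each input. All coupling errors are $O(\kappa A^3)$.

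**Step 2: Leaves.** A *leaf* with index set $S$ is a $C^2$ map $\Gamma:[-a,a]^S\to\mathcal O_0$ such that
$$
S(\Gamma(u))=S,\qquad r_i(\Gamma_i(u))=u_i\quad(i\in S),
$$
and, for $\|\xi\|,\|\xi'\|\le1$,
$$
\|D\Gamma(u)\xi\|_{\Gamma(u),1}\le K_1,\qquad\|D^2\Gamma(u)(\xi,\xi')\|_{\Gamma(u),3}\le K_2 .
$$
If $S$ is empty, the leaf is a point. We equip leaves with measures $e^{w(u)}du$ and call $a\sup\|Dw\|$ the *distortion*. Distortion at most $\beta$ implies that $w$ oscillates by at most $2\beta$.

Lebesgue measure on $\mathcal O_0$ is a mixture of such measures. Indeed, Assumption 1(3) makes $\{r_i=0\}$ transverse to $\partial X_i$. Near $\Sigma_i$ there is thus a $C^2$ field $\nu_i$, tangent to $\partial X_i$, with $Dr_i\cdot\nu_i=1$. Take products of its flow lines for $i\in S$, and fix the other subsystems. These maps have bounded first and second derivatives, and $\partial_iw=\operatorname{div}\nu_i$. They are leaves when $K_1,K_2$ are large, independently of $a$, and their distortion is at most $|S|/32$ for small $a$. Fix such a $K_1\ge B$.

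For any leaf, set $H_i(u)=r_i(G_i(\Gamma(u)))$ for $i\in S$, and write $\Lambda_i=\Lambda_i(\Gamma_i(u))$. Given $K_2$ and $\tau\in(0,1/2]$, sufficiently small $a$ and then $\kappa$ give
$$
|H_i-\Lambda_iu_i|<a,\qquad|DH_i\xi-\Lambda_i\xi_i|\le\tau\|\xi\|,\qquad\|D^2H\|\le C_1. \tag{B.6}
$$
The first two bounds follow from (B.1) and (B.2). For the third, differentiate $r_i(\Gamma_i(u))=u_i$ twice:
$$
Dr_i\,D^2\Gamma_i=-D^2r_i(D\Gamma_i,D\Gamma_i). \tag{B.7}
$$
Together with (B.2), this gives
$$
\|D^2H\|\le C_sK_1^2+o(1)K_2+C_s\kappa A^3(K_1^2+K_2).
$$
We can thus take $C_1=C_sK_1^2+1$, independently of $K_2$.

**Step 3: Subdividing the image of a leaf.** Discard the points where some $H_i>a$, and the null set where some $u_i=-a$. Partition the remainder according to $S'=\{i\in S:|H_i(u)|\le a\}$. On the piece with index set $S'$, introduce the coordinates
$$
y_i=H_i(u)\in[-a,a]\quad(i\in S'),\qquad
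t_j=\frac{a+u_j}{u_j-H_j(u)}\in(0,1)\quad(j\in S\setminus S').
$$
We claim that they range bijectively over $[-a,a]^{S'}\times(0,1)^{S\setminus S'}$.

Put $t_i=1$ for $i\in S'$, and let $H_i^t=(1-t_i)u_i+t_iH_i$ for $i\in S$. We must solve
$$
H^t(u)=(y,-a,\dots,-a). \tag{B.8}
$$
By (B.6), $H_i^t\le-a$ on the face $u_i=-a$, and $H_i^t\ge a$ on the opposite face. The Poincaré–Miranda theorem gives a solution. The matrix $DH^t$ is a diagonal matrix with entries at least one, plus a matrix of norm at most $\tau$. The same is true of its averages along segments, so the solution $u=U(y)$ is unique. Also $\|(DH^t)^{-1}\|\le2$, and $U$ is $C^2$. Since $t_j>0$, (B.8) excludes $U_j=-a$ and forces $H_j(U)<-a$ for $j\notin S'$. This proves the claim.

Fix $t$, and let $z=DU\xi$ with $\|\xi\|\le1$. Differentiating (B.8) gives $\Lambda|z_i|\le1+\tau\|z\|$ for $i\in S'$, and $|z_j|\le\tau\|z\|$ for $j\in S\setminus S'$. A second differentiation gives $\|D^2U\|\le2C_1\|DU\|^2$. Hence
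$$
\|DU\|\le2/\Lambda,\qquad\|DU_j\|\le\tau\quad(j\in S\setminus S'),\qquad\|D^2U\|\le C_1. \tag{B.9}
$$

Consider $\Gamma'=G\circ\Gamma\circ U$. By (B.4), its first derivative has weighted norm at most $(\Lambda K_1/4+B)(2/\Lambda)\le K_1$. Its second derivative is
$$
D^2G(D\Gamma z,D\Gamma z')+DG\,D^2\Gamma(z,z')+DG\,D\Gamma\,D^2U(\xi,\xi').
$$
By (B.4), (B.5), (B.7), and (B.9), its weighted norm is at most
$$
BK_1^2+\big(K_2/\Lambda+CBK_1^2\big)+(\Lambda K_1/4+B)C_1 .
$$
This is at most $K_2$ once $K_2$ is large. Thus $\Gamma'$ is a leaf with index set $S'$.

**Step 4: Distortion.** Differentiating (B.8) in both $y$ and $t$ shows that $e^w\,du=e^{w'}dy\,dt$, where
$$
w'=w(U)+\sum_{j\in S\setminus S'}\log\big(U_j-H_j(U)\big)-\log|\det DH^t(U)| .
$$
For $j\notin S'$, we have $H_j<-a$ and $\Lambda_jU_j>H_j-a>2H_j$. It follows that $U_j-H_j\ge a/2$. By (B.6) and (B.9), the $y$-derivative of $U_j-H_j(U)$ has norm at most $(B+2)\tau$.

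The trace of an $S\times S$ matrix is at most $|S|$ times its operator norm in absolute value. The $y$-derivative of the logarithmic determinant therefore has norm at most $|S|\cdot2C_1\cdot2/\Lambda\le C_1|S|$.

Choose $\tau$ and $a$ so that $2(B+2)\tau+aC_1\le1/32$. If the parent leaf has distortion at most $\beta$, each new leaf has distortion at most $\beta/4+|S|/32$.

By induction, Lebesgue measure on $\mathcal O_{js}$ decomposes into pieces whose images under $G^j$ are leaves with measures as above. Put
$$
N_j(x)=|S(G^jx)|,\qquad\beta_0=N_0/32,\qquad\beta_{j+1}=\beta_j/4+N_j/32. \tag{B.10}
$$
The decompositions are nested. Hence $N_j$ and $\beta_j$ are constant on each piece of generation $j$, and $\beta_j$ bounds its distortion.

**Step 5: Conditioning on the future.** Let $x$ be uniform on $\mathcal O_{ks}$, and let $j<k$. Given its piece of generation $j$, the coordinate $u$ has density proportional to $e^w$ on
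$$
Z=\{u:\Gamma(u)\in\mathcal O_{(k-j)s}\}.
$$
By (B.6) and Proposition 1(1),
$$
[-a,-2a/\Lambda)^S\subset Z\subset[-a,2a/\Lambda]^S .
$$
Moreover, subsystem $i$ can remain undecided only if $|u_i|\le2a/\Lambda$. Use the outer box in the numerator of the conditional expectation and the inner box in its denominator:
$$
\mathbb E\big[e^{N_{j+1}}\mid\text{piece}\big]
\le e^{2\beta_j}\Big(\frac{1-2/\Lambda+4e/\Lambda}{1-2/\Lambda}\Big)^{N_j}
\le e^{2\beta_j+N_j/8}.
$$
Jensen's inequality gives $\mathbb EN_{j+1}\le2\mathbb E\beta_j+\mathbb EN_j/8$. Combining this with (B.10),
$$
\mathbb E[N_{j+1}+8\beta_{j+1}]\le\tfrac38\mathbb EN_j+4\mathbb E\beta_j\le\tfrac12\mathbb E[N_j+8\beta_j].
$$
Thus $\mathbb EN_k\le2N2^{-k}$. Since $N_k\ge1$ on $\mathcal O_{ks}\setminus\mathcal K_{ks}$, (2) follows. ∎

## Appendix C. Proofs of Propositions 3 and 4

**Proof of Proposition 3.** Put $V_T=\int_0^T\omega\circ\phi_t\,dt$ and $W_T=\tanh V_T$. If the trajectory from $x$ avoids $\{V_0\le c_0\}$ until time $T/2$, then $V\ge V_T\ge cT$. Otherwise $\omega(\phi_t(x))\le Ce^{-ct}$ for $t\ge T$. In both cases,
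$$
|W-W_T|+(1-W_T^2)\,\omega\circ\phi_T\le Ce^{-cT}. \tag{C.1}
$$

Let $L$ bound $\|D\tilde f\|$ on $Y$. Then $\|D\phi_t\|\le e^{Lt}$ and $\|D^2\phi_h\|\le Ch$. Taylor's formula and (5) give $\|F-\phi_h\|_{C^1(Y)}\le\tau:=C_ph^{p+1}$. With suitable constants, $E\le1$ implies $\tau\le h$ and $m\tau e^{LT}\le1$.

For $x\in X$, let $e_k=\|x^k-\phi_{kh}(x)\|$ and $d_k=\|Dx^k-D\phi_{kh}(x)\|$. Then
$$
e_{k+1}\le e^{Lh}e_k+\tau,\qquad d_{k+1}\le e^{(L+1)h}d_k+(\tau+Che_k)e^{LT}.
$$
The first inequality gives $e_k\le1$ inductively. Since the exact trajectory stays in $[-R+1,R-1]^{nN}$, all iterates stay in $Y$. Solving the recursions gives $e_k+d_k\le C_pe^{CT}h^p$, with $C$ independent of $p$.

On $Y$, we have $\|D\omega\|\le CN$ and $\|D^2\omega\|\le CN^2$. The function $\tanh\sum_iq(x_i)$ is within $CN^2h^{p+1}$ of $\omega$ in $C^1$. Let $V_\theta$ be the argument of the outer tanh in (4). It follows that $V_\theta$ is within $C_pN^2e^{CT}h^p$ of $Q=\sum_kw_k\,\omega\circ\phi_{kh}$ in $C^1(X)$.

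The functions $Q$ and $\mathcal LQ$ are quadratures for $V_T$ and $\mathcal LV_T=\omega\circ\phi_T-\omega$. To bound their errors, observe that $\mathcal L^l|x_i|^2$ depends only on $\mathcal B(i,l)$ and vanishes to second order at zero. Summing over $i$ gives $|\mathcal L^l|x|^2|\le C_l|x|^2$. Derivatives of tanh decay exponentially, so $|\mathcal L^l\omega|\le C_l$, independently of $N$. Both quadrature errors are therefore at most $C_pTh^p$.

After enlarging the constants in $E$, we obtain
$$
|V_\theta-V_T|\le E/4,\qquad|\dot V_\theta+\omega-\omega\circ\phi_T|\le E/4 .
$$
The residual equals $(1-W_\theta^2)(\dot V_\theta+\omega)$. The conclusion now follows from (C.1). ∎

**Proof of Proposition 4.** We use the classical reduction of neural approximation to trigonometric approximation [19]. Each scalar target in (5) is a function of $b\le n(\Delta+1)^p$ variables, with uniform derivative bounds of every order on $[-2R,2R]^b$. Multiply it by a cutoff equal to one on $[-R,R]^b$, and extend it with period $2\pi R$.

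Fix $\eta''>0$ and a small tolerance $\tau$. Truncating the Fourier series $\sum_kc_ke^{\mathrm ik\cdot x/R}$ at $|k|_\infty\le K=C_{p,\eta''}\tau^{-\eta''}$ gives $C^1$ error at most $\tau/2$. Also $\sum_k(1+|k|)|c_k|\le C_p$.

The function $\psi(t)=\tanh(t+1)-\tanh(t-1)$ has Fourier transform $\hat\psi(\xi)=2\pi\sin\xi/\sinh(\pi\xi/2)$. Poisson summation gives
$$
\sigma\sum_{j\in\mathbb Z}e^{\mathrm ij\sigma}\psi(t-j\sigma)
=\sum_{l\in\mathbb Z}\hat\psi(1+2\pi l/\sigma)\,e^{\mathrm i(1+2\pi l/\sigma)t}
=\hat\psi(1)e^{\mathrm it}+O(e^{-c/\sigma})
$$
in $C^1(\mathbb R)$, and $\hat\psi(1)\ne0$. Take $\sigma^{-1}=\lceil C_p\log(1/\tau)\rceil$, and retain the terms with $|j\sigma|\le bK+C_p\log(1/\tau)$. This approximates $e^{\mathrm it}$ on $|t|\le bK$ within any prescribed constant multiple of $\tau$ in $C^1$.

Substitute $t=k\cdot x/R$ and take real parts. For small enough $\eta''$, we obtain a network with $C^1$ error at most $\tau$, whose width and weights are bounded by $C_{p,\eta'}\tau^{-\eta'}$. Its hidden weights do not depend on the target.

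Now take $\tau=c_ph^{p+1}$. For a network of polynomial width and weights, the second derivatives of the error are bounded by a computable polynomial in $1/h$. Its $C^1$ norm can therefore be determined to accuracy $\tau$ by evaluating it and its first derivatives on a grid of inverse polynomial mesh. The grid has polynomial size because $b$ is fixed. This gives the test.

For training, fix the hidden weights above and impose the stated bound on the output weights. Require the value and partial derivative errors to be at most $2\tau$ on the grid. This linear program is feasible with slack $\tau$, so its coefficients may be rounded to $O(\log(1/h))$ bits. For small $c_p$, every solution satisfies (5) with half the tolerance. ∎

## Appendix D. Proof of Theorem 3

We first prove a statement about the cube.

**Proposition 6.** *Let $P$ be a polynomial on $\mathbb R^M$ of degree at most $d\ge1$. If $\mathcal S\subset(-1,1)^M$ is a union of connected components of $\{P\ne0\}$, then*
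$$
2^{-M}\operatorname{vol}\mathcal S\le\exp\Big(1-\frac M{14400\,d^2}\Big).
$$

**Proof.** Let $\mathsf u$ be the uniform probability measure on $[-1,1]$, and let $\mathsf a$ be the law of $\cos\theta$ for uniform $\theta$. Put $\alpha=1/(120d)$. Let $\nu=\max\{\mathsf u,\alpha\mathsf a\}$, where the maximum is taken between densities.

At $\cos\theta$, we have $d\mathsf a/d\mathsf u=2/(\pi|\sin\theta|)$. The mass $Z$ of $\nu$ therefore satisfies
$$
Z\le1+\alpha\,\mathbb P(|\sin\theta|<2\alpha/\pi)\le1+\alpha^2 .
$$
We sample from $(\nu/Z)^{\otimes M}$ as follows. Independently, each coordinate is *active* with probability $\alpha/Z\ge\alpha/2$, in which case it equals $\cos\theta_i$ with uniform $\theta_i$. Otherwise it is drawn from the normalization of $\nu-\alpha\mathsf a$.

Form $k=\lfloor M/b\rfloor$ disjoint blocks of $b=7200d^2$ coordinates. If $k=0$, the claim is trivial. For $t$ in the torus $\mathbb T^k$, define $x(t)$ by replacing each active coordinate of block $j$ by $\cos(\theta_i+t_j)$, and leaving the other coordinates fixed. For each $t$, the point $x(t)$ has law $(\nu/Z)^{\otimes M}$.

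The function $Q(t)=P(x(t))$ is a polynomial of degree at most $d$ in $(c_j,s_j)=(\cos t_j,\sin t_j)$. We claim that $\{Q\ne0\}\subset\mathbb T^k$ has at most $(2d)^k$ components. Take finitely many of them, and add to $Q$ a small linear function of $(c,s)$ so that the result $\tilde Q$ is Morse on the torus. Each chosen component contains a critical point of $\tilde Q$. These points are nonsingular solutions of
$$
c_j^2+s_j^2=1,\qquad c_j\partial_{s_j}\tilde Q-s_j\partial_{c_j}\tilde Q=0\qquad(1\le j\le k).
$$
Bézout's theorem bounds their number by $2^kd^k$, proving the claim.

The hypersurfaces $t_j=-\theta_i$, for active $i$ in block $j$, cut the torus into cells. On each hypersurface some coordinate of $x(t)$ equals one, so $x(t)\notin\mathcal S$. Hence $\{t:x(t)\in\mathcal S\}$ is contained in at most $(2d)^k$ cells. By the Cauchy–Schwarz inequality, its normalized measure is at most
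$$
(2d)^{k/2}\Big(\sum_{\text{cells}}|\text{cell}|^2\Big)^{1/2}.
$$

If $l\ge1$ independent uniform points cut a circle of length one, the expected sum of squared arc lengths is $2/(l+1)$. This is also an upper bound for $l=0$. For the binomial number $l$ of active coordinates in a block,
$$
\mathbb E\,\frac2{l+1}\le\frac4{\alpha b}=\frac1{15d}.
$$
Independence of the blocks and Jensen's inequality give $(\nu/Z)^{\otimes M}(\mathcal S)\le(2/15)^{k/2}\le e^{-k}$. Since $\mathsf u\le\nu$,
$$
\mathsf u^{\otimes M}(\mathcal S)\le e^{\alpha^2M-k}\le\exp\Big(1-\frac M{14400\,d^2}\Big).\qquad∎
$$

**Proof of Theorem 3.** Take $T=s\lceil\log_2(4N)\rceil$. Theorem 1 gives $\operatorname{vol}\mathcal O_T\le2\operatorname{vol}\mathcal D$. We will place between $\mathcal S$ and $\mathcal O_T$ a set whose slices are exact products.

We use a locality estimate of Lieb–Robinson type [20]. For $x\in X$, let $x^{(i)}$ agree with $x$ on $\mathcal B(i,\rho)$ and vanish elsewhere. Put
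$$
e_l(t)=\max_{j\in\mathcal B(i,l)}|\phi_t(x)_j-\phi_t(x^{(i)})_j| .
$$
For $l\le\rho$, we have $e_l(t)\le\int_0^t(Le_l+\kappa e_{l+1})\,dt'$, and $e_{\rho+1}\le C$. Iterating Gronwall's inequality gives
$$
e_0(T)\le Ce^{LT}\frac{(\kappa T)^{\rho+1}}{(\rho+1)!}\le Ce^{(L+1)T}\kappa^{\rho+1}.
$$
Choose $\rho=\lfloor C'\log N/\log(1/\kappa)\rfloor$ with $C'$ large. Then $\hat r_i(x):=r_i(\phi_T(x^{(i)})_i)$ differs from $r_i(\phi_T(x)_i)$ by less than $a/4$, and depends only on the subsystems in $\mathcal B(i,\rho)$.

Define
$$
\hat{\mathcal O}=\{x\in\operatorname{int}X:\ \hat r_i(x)<3a/4\ \ \forall i\}.
$$
The set $\mathcal S$ is open, and $r_i<a/2$ along solutions in $\mathcal D$. Hence $\mathcal S\subset\hat{\mathcal O}\subset\mathcal O_T$.

Choose a maximal set of vertices at pairwise distances greater than $2\rho$. Its cardinality satisfies
$$
M\ge N(\Delta+1)^{-2\rho}\ge N^{1-\zeta},\qquad\zeta=\frac{2C'\log(\Delta+1)}{\log(1/\kappa)} .
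$$
Let one scalar coordinate at each chosen vertex vary, and fix all other coordinates. Every constraint defining $\hat{\mathcal O}$ involves at most one of the $M$ free variables. Each nonempty slice of $\hat{\mathcal O}$ is therefore a product of bounded open subsets of $\mathbb R$, and its components are boxes.

The corresponding slice of $\mathcal S$ is a union of components of the set where the restriction of $P$ is nonzero. Each such component lies in one box. Apply Proposition 6 in every box after an affine rescaling, and integrate over the fixed coordinates:
$$
\operatorname{vol}\mathcal S\le e^{1-M/(14400d^2)}\operatorname{vol}\hat{\mathcal O}
\le2e\exp\Big(-\frac{N^{1-\zeta}}{14400\,d^2}\Big)\operatorname{vol}\mathcal D .
$$
Since $2e<6$, this proves (8). ∎

## References

[1] J. Liu, Y. Meng, M. Fitzsimmons, and R. Zhou. Physics-informed neural network Lyapunov functions: PDE characterization, learning, and verification. *Automatica*, 175:112193, 2025.

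[2] J. Liu, Y. Meng, M. Fitzsimmons, and R. Zhou. Compositionally verifiable vector neural Lyapunov functions for stability analysis of interconnected nonlinear systems. *Proc. ACC*, 2024. arXiv:2403.10007.

[3] J. Liu. Universal approximation of maximal Lyapunov functions with anchored neural networks. arXiv:2608.17290, 2026.

[4] V. I. Zubov. *Methods of A. M. Lyapunov and Their Application*. Noordhoff, 1964.

[5] L. Grüne. Computing Lyapunov functions using deep neural networks. *J. Comput. Dyn.*, 8:131–152, 2021.

[6] M. Sperl, J. Mysliwitz, and L. Grüne. On the existence and neural network representation of separable control Lyapunov functions. *Automatica*, 182:112517, 2025.

[7] W. Kang, K. Sun, and L. Xu. Data-driven computational methods for the domain of attraction and Zubov's equation. *IEEE Trans. Autom. Control*, 69:1600–1611, 2024.

[8] M. Jones and M. M. Peet. Converse Lyapunov functions and converging inner approximations to maximal regions of attraction of nonlinear systems. *Proc. CDC*, 2021.

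[9] S. Kundu and M. Anghel. A sum-of-squares approach to the stability and control of interconnected systems using vector Lyapunov functions. *Proc. ACC*, 2015.

[10] Y. Wang, A. N. Montanari, and A. E. Motter. Distributed Lyapunov functions for nonlinear networks. arXiv:2506.20728, 2025.

[11] Y. Zhao, T. Zhao, and T. Gan. Limits of polynomial converse Lyapunov theory: Global nonexistence and exponential degree complexity. arXiv:2612.03890, 2026.

[12] W. Kang and Q. Gong. Feedforward neural networks and compositional functions with applications to dynamical systems. *SIAM J. Control Optim.*, 60, 2022.

[13] R. Bowen and D. Ruelle. The ergodic theory of Axiom A flows. *Invent. Math.*, 29, 1975.

[14] G. Keller and C. Liverani. Uniqueness of the SRB measure for piecewise expanding weakly coupled map lattices in any dimension. *Comm. Math. Phys.*, 262, 2006.

[15] D. Dolgopyat. Limit theorems for partially hyperbolic systems. *Trans. Amer. Math. Soc.*, 356, 2004.

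[16] D. M. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity*, 20, 2011.

[17] M. Raissi, P. Perdikaris, and G. E. Karniadakis. Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. *J. Comput. Phys.*, 378:686–707, 2019.

[18] A. Vannelli and M. Vidyasagar. Maximal Lyapunov functions and domains of attraction for autonomous nonlinear systems. *Automatica*, 21:69–80, 1985.

[19] H. N. Mhaskar and C. A. Micchelli. Degree of approximation by neural and translation networks with a single hidden layer. *Adv. Appl. Math.*, 16, 1995.

[20] E. H. Lieb and D. W. Robinson. The finite group velocity of quantum spin systems. *Comm. Math. Phys.*, 28, 1972.
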